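# Approximating a RUM from $k$-Slates in Polynomial Time for Every $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of finding the Random Utility Model (RUM) that is closest, on average, to given winner distributions on the $k$-element slates of an $n$-element universe. Chierichetti et al. (2023) solved it to within any constant additive error $\delta$ in time $n^{O(k)}$, for constant $k$. We remove $k$ from the exponent. For all $2\le k\le n$, our algorithm runs in time $k^{\tilde O(1/\delta^2)}+n\cdot\mathrm{poly}(k/\delta)$. For fixed $\delta$, it reads only $\tilde O(nk)$ slates, chosen non-adaptively, and outputs a RUM supported on $O(k)$ permutations. Its core is an approximation scheme for the weighted feedback hyperedge set problem with hyperedges of unbounded size. We also prove that, under Gap-ETH, the exponent of any such algorithm must be $\Omega(1/\delta)$.

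## 1 INTRODUCTION

A discrete choice model describes which item a user picks from a slate of alternatives. In a *Random Utility Model* (RUM), the user draws a ranking of the universe $[n]$ from a fixed distribution and picks the best-ranked item on offer. Observed choices need not agree with any RUM, so one looks for the RUM that explains them best.

Chierichetti et al. (2023, Theorem 8) showed how to do this for slates of a constant size $k$. Given the winner distributions of all $k$-slates, their algorithm takes time $n^{O(k)}$ to find a RUM whose average $\ell_1$-error is within a constant $\delta$ of the optimum. Their linear program has variables for every slate, so both the time and the amount of data grow at least as fast as $\binom nk$. This is already prohibitive for a page of ten items, and it is superpolynomial when, say, $k=\log n$. We show that neither cost is necessary.

**Our Contributions.** Our main result, Theorem 10, is a polynomial-time approximation scheme in which $k$ is part of the input. It makes no assumption on the winner distributions.

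| | Chierichetti et al. (2023) | Theorem 10 |
|---|---|---|
| Slate size | constant | any $2\le k\le n$ |
| Error | optimum $+\,\delta$ | optimum $+\,\delta$ |
| Time | $n^{O(k)}$, for constant $\delta$ | $k^{\tilde O(1/\delta^2)}+n\cdot\mathrm{poly}(k/\delta)$ |
| Slates read | $\binom nk$ | $\tilde O(nk/\delta^4+k/\delta^6)$ |

The optimal error itself can be estimated in time independent of $n$. One could hope to replace the term $k^{\tilde O(1/\delta^2)}$ by $f(\delta)\cdot\mathrm{poly}(n)$. Theorem 13 rules this out under Gap-ETH, by showing that time $n^{\Omega(1/\delta)}$ is required. Under that hypothesis, then, the best exponent is independent of $k$ and grows polynomially in $1/\delta$.

As in the earlier work, fitting reduces to optimizing over a single permutation, which is the *weighted feedback hyperedge set* (WFHS) problem. The earlier work solves WFHS with a generic algorithm for dense constraint satisfaction problems (CSPs) of arity $k$. No generic algorithm can serve for all $k$, since a dense CSP of arity $n$ is a single arbitrary predicate. We use a special property of choices instead. If a randomized ranking is noticeably worse than the optimal one, then the two can be told apart using one random $(k-1)$-set and $O(\log(1/\delta))$ bits of advice (Lemma 8). Moreover, essentially only the top $O(\frac nk\log\frac1\delta)$ items of a ranking ever win. As a result, $\tilde O(\delta^{-2})\cdot\log k$ multiplicative updates suffice to match the optimum, and we can afford to try all sequences of advice.

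**Previous Work.** Almanza et al. (2022) solved the fitting problem for $k=2$. The closest work to ours is Chierichetti et al. (2023), which introduced WFHS and gives the best bound we know of for larger $k$. It also shows that non-adaptive algorithms must read a constant fraction of the slates. That bound concerns the error on the *worst* slate, and Theorem 10 shows that it does not extend to the average error. Chierichetti et al. (2024) learn a RUM on all slates from slates of size $\Theta(\sqrt n)$, with superpolynomially many queries. Chierichetti et al. (2026) give near-linear-time algorithms for multinomial logits. Both of these learning results assume that the data come from the model.

Several of our tools are standard. The method of Frank and Wolfe (1956) was applied to choice models by Jagabathula and Rusmevichientong (2019) and by Ho-Nguyen and Kılınç-Karzan (2021); our analysis of it follows Jaggi (2013). Guessing how the optimum behaves on a random sample is the basis of many algorithms for dense CSPs of constant arity (Goldreich et al., 1998; Arora et al., 1999; Mathieu and Schudy, 2008). Among these, the algorithm of Yaroslavtsev (2014) already takes time linear in $n$. The idea that a few multiplicative updates can imitate a hidden object against a family of tests appears in Trevisan et al. (2009) and in Hardt and Rothblum (2010). Our lower bound uses secret sharing and random masks in the style of Ishai and Kushilevitz (2000).

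**Organization.** The problems are defined in Section 2. Section 3 reduces RUM fitting to WFHS, and Section 4 solves WFHS for every $k$. Section 5 combines the two into the main theorem. Section 6 proves the lower bound.

## 2 PRELIMINARIES

Throughout, $2\le k\le n$, and a *slate* is a $k$-subset of $[n]$. We write $\mathrm E_S$ for the expectation over a uniform slate, and $\mathrm E_T$ for the expectation over a uniform $(k-1)$-subset of $[n]$. We abbreviate $T\cup\{y\}$ to $T+y$ and $S\setminus\{y\}$ to $S-y$. For a permutation $\pi$ of $[n]$, the *winner* $\pi(S)$ is the item of $S$ that comes first in $\pi$. In exponents, $\tilde O$ hides powers of $\log(1/\delta)$; elsewhere it hides powers of $\log(k/\delta)$.

**Definition 1 (RUM).** A *RUM* $R$ is a distribution over the permutations of $[n]$. Its *winner distribution* on $S$ is $R_S(i)=\Pr_{\pi\sim R}[\pi(S)=i]$.

**Definition 2 (Average error).** Let $\mathcal P=(D_S)_S$ assign to each slate $S$ an arbitrary distribution $D_S$ over $S$. We set
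$$\mathrm{err}(R)=\mathrm E_S|R_S-D_S|_1,\qquad \epsilon_1(\mathcal P)=\min_R\mathrm{err}(R).$$

**Problem 3 (RUM fitting).** Given $n,k,\delta$ and query access to $\mathcal P$, output a RUM $R$ with $\mathrm{err}(R)\le\epsilon_1(\mathcal P)+\delta$, as an explicit list of permutations and their probabilities.

A query names a slate $S$ and returns $D_S$; if $\mathcal P$ is given as a table, this is a lookup. Arithmetic operations and uniform random draws have unit cost.

**Problem 4 (WFHS, reward form).** Given query access to rewards $g(S,i)\in[0,1]$ for all slates $S$ and all $i\in S$, find a permutation maximizing $\mathrm{val}(\pi)=\mathrm E_S\,g(S,\pi(S))$. We denote the maximum by $\mathrm{OPT}$.

Chierichetti et al. (2023) state WFHS with costs $w_S(i)\in[0,\tau]$. Their version corresponds to $g(S,i)=1-w_S(i)/\tau$, with reward $1$ on absent hyperedges.

## 3 FITTING RUMS WITH CONDITIONAL GRADIENTS

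We first reduce Problem 3 to $O(k/\delta^2)$ instances of Problem 4. The rewards of a slate will depend only on the data for that slate and on the permutations found so far, so the instances never have to be written down.

Let $\mu=\delta/(2k)$ and $J=\lceil32k/\delta^2\rceil$. Define
$$\phi(z)=\begin{cases}z^2/(2\mu)+\mu/2&\text{if }|z|\le\mu,\\ |z|&\text{otherwise.}\end{cases}$$
This function is convex and satisfies $|z|\le\phi(z)\le|z|+\mu/2$. Its derivative lies in $[-1,1]$ and is $(1/\mu)$-Lipschitz.

We identify a permutation with the RUM concentrated on it. Let $R^0$ be the identity permutation. For $j=1,\dots,J$, define the rewards
$$g_j(S,i)=\tfrac12\left(1-\phi'\big(R^{j-1}_S(i)-D_S(i)\big)\right),\tag{1}$$
choose a permutation $\pi_j$, and let $R^j=(1-\gamma_j)R^{j-1}+\gamma_j\pi_j$, where $\gamma_j=2/(j+1)$.

**Lemma 5.** *If each $\pi_j$ is within an additive $\delta/4$ of optimal for the rewards $g_j$, then $\mathrm{err}(R^J)\le\epsilon_1(\mathcal P)+\delta$.*

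*Proof.* Let $\Phi(R)=\mathrm E_S\sum_{i\in S}\phi(R_S(i)-D_S(i))$, so that $\mathrm{err}\le\Phi\le\mathrm{err}+\delta/4$. Let $R^\star$ minimize $\mathrm{err}$, and put $\Delta_j=\Phi(R^j)-\Phi(R^\star)$. The derivative of $\Phi$ at $R^{j-1}$ is the linear functional
$$\Lambda(R)=\mathrm E_S\sum_{i\in S}\big(1-2g_j(S,i)\big)R_S(i).$$
The choice of $\pi_j$ gives $\Lambda(\pi_j)\le\Lambda(R^\star)+\delta/2$. Convexity gives $\Lambda(R^\star)-\Lambda(R^{j-1})\le-\Delta_{j-1}$. Two distributions are at squared Euclidean distance at most $2$, so the Lipschitz bound on $\phi'$ yields
$$\Delta_j\le(1-\gamma_j)\Delta_{j-1}+\gamma_j\delta/2+\gamma_j^2/\mu .$$
Hence $j(j+1)\Delta_j\le(j-1)j\Delta_{j-1}+j\delta+4/\mu$. Summing over $j$ gives $\Delta_J\le\delta/2+4/(\mu(J+1))\le3\delta/4$. Therefore $\mathrm{err}(R^J)\le\Phi(R^\star)+3\delta/4\le\epsilon_1(\mathcal P)+\delta$. ∎

## 4 AN ALGORITHM FOR WFHS WITH LARGE HYPEREDGES

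Let $1/\epsilon\ge10$ be an integer, and set
$$L=\lceil\ln(1/\epsilon)\rceil,\qquad m=\frac L\epsilon,\qquad \eta=\frac{\epsilon}{1000L^3},\qquad s=\left\lceil\frac{8(L\ln(km)+2)}{\eta\epsilon}\right\rceil .$$
Note that $s=O(\epsilon^{-2}L^5\log k)$. A *level function* is a map $\lambda:[n]\to[m]\cup\{\infty\}$. It defines a permutation $\pi_\lambda$, which lists the items by increasing level and breaks ties by index.

**Theorem 6.** *For all $2\le k\le n$ and $0<\beta<1/2$, there is an algorithm that, with probability at least $1-\beta$, finds a level function $\lambda$ with $\mathrm{val}(\pi_\lambda)\ge\mathrm{OPT}-10\epsilon$. It has three stages.*

1. *Without looking at $g$, it samples a family $\mathcal T$ of $O(s\log\frac1\beta)$ sets of size $k-1$, and a family $\mathcal V$ of $O(\epsilon^{-2}(sL+\log\frac1\beta))$ slates. Let $Y$ be the union of all these sets.*
2. *In time $k^{O(\epsilon^{-2}L^6)}\log^2\frac1\beta$, it computes a description of $\lambda$. It uses only the rewards of the slates in $\mathcal V$ and of the slates $T+y$ with $T\in\mathcal T$ and $y\in Y\setminus T$.*
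3. *Given any $y\in[n]$, it computes $\lambda(y)$ in time $\mathrm{poly}(k/\epsilon)$. It uses only the description and the rewards of the slates $T+y$ with $y\notin T\in\mathcal T$.*

The case $k>n/2$ is easy and is treated at the end of the section. Until then, let $k\le n/2$ and write $u=n/k\ge2$.

### 4.1 Randomized Levels

A *state* $x$ assigns to each item $y$ a distribution $x_y$ on $[m]\cup\{\infty\}$. For $0\le t\le m$ and $T\subseteq[n]$, write
$$X_y(t)=\sum_{t'=1}^{t}x_y(t'),\qquad x(T)=\sum_{y\in T}X_y(m),\qquad \|x\|=x([n]).$$
For two states $x$ and $x'$, let
$$F(x,x')=\mathrm E_S\sum_{w\in S}g(S,w)\sum_{t=1}^m x_w(t)\prod_{y\in S-w}\big(1-X'_y(t)\big),$$
and let $F(x)=F(x,x)$.

To *round* $x$, draw $\lambda(y)\sim x_y$ independently for each $y$. Then $F(x)$ is the expected reward from the slates whose smallest level is finite and attained only once. Since rewards are non-negative,
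$$\mathrm E[\mathrm{val}(\pi_\lambda)]\ge F(x).\tag{2}$$

Fix an optimal permutation. If item $y$ has rank $j\le Lu$ in it, let $\lambda^\star(y)=\lceil j/(\epsilon u)\rceil$. Otherwise let $\lambda^\star(y)=\infty$. Let $x^\star$ be the state in which $x^\star_y$ is concentrated on $\lambda^\star(y)$. Clearly $\|x^\star\|\le Lu$.

**Lemma 7.** $F(x^\star)\ge\mathrm{OPT}-3\epsilon$.

*Proof.* Let $j_1<j_2$ be the two smallest ranks in a uniform slate. The slate contributes the same amount to $F(x^\star)$ and to $\mathrm{OPT}$ unless $j_1>Lu$ or $j_2-j_1<\epsilon u$. The first event has probability at most $(1-k/n)^{\lfloor Lu\rfloor}\le e^{-L+1/u}\le2\epsilon$. Replacing $j_1$ by $j_2-j_1$ is a bijection on the $k$-sets of ranks. So the second event has probability $\Pr[j_1<\epsilon u]\le\epsilon u\cdot k/n=\epsilon$. ∎

### 4.2 Tests from One Random Set

Let $x$ be a state with positive entries, and let $T$ be a uniform $(k-1)$-set. Draw a *pivot* $w\in T$ with probability $X_w(m)/x(T)$, and let $Z=1+\lfloor x(T)\rfloor$. For $a,b\in\{0,\dots,m\}$, define the *test*
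$$v_{a,b}(y,t)=g(T+y,y)\,\mathbf 1[t\le a]-Z\,g(T+y,w)\,\mathbf 1[t\le b]\qquad(y\notin T),$$
with $v_{a,b}(y,t)=0$ for $y\in T$. The first term credits $y$ for winning the slate $T+y$. The second charges $y$ for taking the win away from $w$. Every test takes values in $[-Z,1]$ and vanishes at $t=\infty$. We write $\langle v,x\rangle=\sum_{y,t}v(y,t)x_y(t)$.

The next lemma is the key step. The tests do not depend on $x^\star$, which is needed only to choose the pair $(a,b)$.

**Lemma 8.** *Let $\nu=(n-k+1)/k$, which is at least $u/2$. Then*
$$\mathrm E_{T,w}\Big[\max_{a,b}\,\langle v_{a,b},x^\star-x\rangle\Big]\ge\nu\,\big(F(x^\star)-F(x)\big).$$

*Proof.* We have $\langle v_{a,b},x^\star-x\rangle=A(T,a)+Z\cdot B(T,w,b)$, where
$$A(T,a)=\sum_{y\notin T}g(T+y,y)\big(X^\star_y(a)-X_y(a)\big),$$
$$B(T,w,b)=\sum_{y\notin T}g(T+y,w)\big(X_y(b)-X^\star_y(b)\big).$$
Since $\binom nk=\nu\binom n{k-1}$, every function $f$ satisfies
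$$\nu\,\mathrm E_S\sum_{y\in S}f(S-y,y)=\mathrm E_T\sum_{y\notin T}f(T,y).\tag{3}$$
We split $F(x^\star)-F(x)$ at the intermediate value $F(x,x^\star)$.

*Changing the winner.* Let $a(T)=\min\{m,\ \min_{z\in T}\lambda^\star(z)-1\}$. For $t\in[m]$ we have $\prod_{z\in T}(1-X^\star_z(t))=\mathbf 1[t\le a(T)]$. So (3) gives
$$\nu\big(F(x^\star,x^\star)-F(x,x^\star)\big)=\mathrm E_T\,A(T,a(T))\le\mathrm E_T\max_aA(T,a).\tag{4}$$

*Changing the losers.* For a set $U$ of items, let
$$c(U,t)=\int_0^1\prod_{z\in U}\big(1-\xi X^\star_z(t)-(1-\xi)X_z(t)\big)\,d\xi\ \in[0,1].$$
Differentiating along the segment from $x$ to $x^\star$ shows that
$$\prod_{y\in S-w}\big(1-X^\star_y(t)\big)-\prod_{y\in S-w}\big(1-X_y(t)\big)=\sum_{y\in S-w}\big(X_y(t)-X^\star_y(t)\big)\,c(S-w-y,t).$$
Substitute this into the definition of $F$, and apply (3) with $T=S-y$. The factor $c(T-w,t)$ does not depend on $y$, so
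$$\nu\big(F(x,x^\star)-F(x,x)\big)=\mathrm E_T\sum_{w\in T}\sum_{t=1}^m x_w(t)\,c(T-w,t)\,B(T,w,t).$$
Now $\max_bB(T,w,b)\ge B(T,w,0)=0$. Hence the right-hand side is at most
$$\mathrm E_T\sum_{w\in T}X_w(m)\max_bB(T,w,b)=\mathrm E_{T,w}\Big[x(T)\max_bB(T,w,b)\Big]\le\mathrm E_{T,w}\Big[Z\max_bB(T,w,b)\Big].$$
Adding this bound to (4) proves the lemma. ∎

### 4.3 Multiplicative Updates

Given $x$, $T$ and $w$, a *move* is either one of the tests $v_{a,b}$ or the *shrinking move* $v(y,t)=-\mathbf 1[t\le m]$. A move $v$ leads to the state $x'$ with
$$x'_y(t)\ \propto\ \frac{x_y(t)}{1-\eta\,v(y,t)},\tag{5}$$
normalized separately for each $y$. All entries remain positive. We measure progress with the potential
$$\Psi(x)=\sum_{y}\ln\frac1{x_y(\lambda^\star(y))}\ \ge0 .$$

**Lemma 9.** *Suppose that $F(x)<F(x^\star)-\epsilon$. Then a move can be chosen, as a function of $(T,w)$, so that $\mathrm E_{T,w}[\Psi(x)-\Psi(x')]\ge\eta\epsilon u/4$.*

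*Proof.* For $z\le1/2$ we have $-\ln(1-z)\ge z$ and $1/(1-z)\le1+z+2z^2$. Applying $\ln q\le q-1$ to the normalizing constants in (5), we get, for every move $v$,
$$\Psi(x)-\Psi(x')\ge\eta\langle v,x^\star-x\rangle-2\eta^2\langle v^2,x\rangle.\tag{6}$$

If $\|x\|>4Lu$, take the shrinking move. The right-hand side of (6) is then at least $\eta(\|x\|-Lu)-2\eta^2\|x\|\ge\eta Lu$, which suffices.

Otherwise, take the test that maximizes $\langle v_{a,b},x^\star-x\rangle$. By Lemma 8, the first term of (6) has expectation at least $\eta\epsilon u/2$. For the second term, note that $\mathrm E\,x(T)=(k-1)\|x\|/n\le4L$. The events $y\in T$ are pairwise negatively correlated and $X_y(m)\le1$, so $\mathrm E[x(T)^2]\le4L+16L^2$. Thus $\mathrm E[Z^2]\le29L^2$. Since $\langle v^2,x\rangle\le Z^2\|x\|\le4LuZ^2$, the expected decrease is at least
$$\eta\epsilon u/2-232\,\eta^2L^3u\ge\eta\epsilon u/4 .\qquad∎$$

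The algorithm does not know which move is the right one, so it tries them all.

> **Algorithm 1 (A tree of candidates).**
> 1. Draw independent uniform $(k-1)$-sets $T_1,\dots,T_s$.
> 2. The root holds the state $x^0$, where $x^0_y(t)=1/(km)$ for $t\in[m]$ and $x^0_y(\infty)=1-1/k$.
> 3. For $i=1,\dots,s$, each node of depth $i-1$ draws a pivot from $T_i$ according to its own state. It gets one child for each move, with the state given by (5).
> 4. Round the state of every node, with fresh randomness. The resulting level functions are the *candidates*.

*Proof of Theorem 6.* We first show that the tree is likely to contain a good candidate. At most $Lu$ items have a finite level under $\lambda^\star$, so
$$\Psi(x^0)\le Lu\ln(km)+n\ln\frac{k}{k-1}\le u\,(L\ln(km)+2).$$
Walk down from the root along the moves of Lemma 9. Stop at the first state with $F(x)\ge F(x^\star)-\epsilon$, or at depth $s$, and let $H$ be the number of steps taken. The set $T_i$ is independent of the first $i-1$ steps. So Lemma 9 and $\Psi\ge0$ give $\mathrm E[H]\cdot\eta\epsilon u/4\le\Psi(x^0)$, that is, $\mathrm E[H]\le s/2$.

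With probability at least $1/2$, therefore, $H<s$. By Lemma 7, the walk then ends at a state with $F(x)\ge\mathrm{OPT}-4\epsilon$. For the rounding $\lambda$ of that state, $\mathrm{OPT}-\mathrm{val}(\pi_\lambda)$ is non-negative, and by (2) its mean is at most $4\epsilon$. By Markov's inequality, the tree contains a candidate of value at least $\mathrm{OPT}-8\epsilon$ with probability at least $1/4$.

We build $\lceil4\ln(2/\beta)\rceil$ independent trees, and let $\mathcal T$ consist of all their sets $T_i$. Such a candidate then exists with probability at least $1-\beta/2$. Each tree has at most $(m+2)^{2(s+1)}=e^{O(sL)}=k^{O(\epsilon^{-2}L^6)}$ nodes.

Let $\mathcal V$ consist of $O(\epsilon^{-2}(sL+\log\frac1\beta))$ independent uniform slates. We select the candidate with the largest average reward on $\mathcal V$. By Hoeffding's inequality and a union bound, with probability at least $1-\beta/2$ all these averages are within $\epsilon$ of the true values. The selected candidate then has value at least $\mathrm{OPT}-10\epsilon$.

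Next we bound the work. The pivot and the number $Z$ at a node depend only on the distributions $x_y$ with $y\in T_i$. Given these, the update of any $x_y$ needs only the rewards of $T_i+y$. The selection needs only the levels of the items that occur in $\mathcal V$. Hence we can build the trees and select a candidate while maintaining $x_y$ and $\lambda(y)$ only for $y\in Y$. This is stage 2.

The description consists of the levels already drawn for the selected node, together with the sets, pivots, numbers $Z$ and move labels on the path to it. For $y\notin Y$, stage 3 replays at most $s$ updates to obtain $x_y$, and then draws and stores $\lambda(y)$. Deferring these independent draws does not change the distribution of the output.

Finally, suppose that $k>n/2$, and let $d=\min\{n,\lceil\log_2(1/\epsilon)\rceil\}$. A uniform slate misses the first $d$ items of the optimal permutation with probability at most $\epsilon$. Take $\mathcal T=\varnothing$. As candidates, take all level functions that give the levels $1,\dots,d$ to $d$ distinct items and $\infty$ to the rest. There are at most $(2k)^d$ of them, and one has value at least $\mathrm{OPT}-\epsilon$. Select among them using $\mathcal V$, as before. ∎

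## 5 RECONSTRUCTING RUMS FROM SLATES OF ANY SIZE

We can now prove the main result.

**Theorem 10.** *For all $2\le k\le n$ and $0<\delta<1/2$, Problem 3 can be solved with probability at least $0.95$ in time*
$$k^{O(\delta^{-2}\log^6(1/\delta))}+n\cdot(k/\delta)^{O(1)},$$
*where the hidden constants are absolute. The algorithm queries $\tilde O(nk/\delta^4+k/\delta^6)$ slates, all chosen before any answer is seen. Its output is supported on at most $\lceil32k/\delta^2\rceil$ permutations.*

*Proof.* We run the iteration of Section 3. The permutation $\pi_j=\pi_{\lambda_j}$ comes from Theorem 6, applied to $g_j$ with $\epsilon=1/\lceil40/\delta\rceil$, $\beta=1/(20J)$ and fresh randomness. The rewards $g_j$ are determined by $\mathcal P$ and by the randomness of the earlier calls. So all $J$ calls succeed with probability at least $0.95$, and Lemma 5 then gives the error bound. Since $\gamma_1=1$, the RUM $R^J$ is supported on $\pi_1,\dots,\pi_J$.

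To obtain the running time, we order the computation as follows. First perform stage 1 of all the calls, and let $\overline Y$ be the union of their sets $Y$. Then $|\overline Y|\le\mathrm{poly}(k/\delta)$. By (1), the rewards $g_j(S,\cdot)$ can be computed in time $\mathrm{poly}(k/\delta)$ from $D_S$ and from the values of $\lambda_1,\dots,\lambda_{j-1}$ on $S$.

Next, for $j=1,\dots,J$, perform stage 2 of call $j$ and evaluate $\lambda_j$ on $\overline Y$. This involves only slates contained in $\overline Y$, on which the earlier level functions are already known. The total time is $k^{O(\delta^{-2}\log^6(1/\delta))}$.

Last, for each $y\notin\overline Y$, compute $\lambda_1(y),\dots,\lambda_J(y)$ in this order. This involves only slates contained in $\overline Y+y$, and takes time $\mathrm{poly}(k/\delta)$ per item. Bucket sort then produces the permutations.

Every slate that is used either belongs to the family $\mathcal V$ of some call, or has the form $T+y$ for $T$ in the family $\mathcal T$ of some call. These slates are known after stage 1. Their number is at most
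$$J\cdot O\big(ns\log J+\epsilon^{-2}(sL+\log J)\big)=\tilde O(nk/\delta^4+k/\delta^6).\qquad∎$$

The failure probability can be reduced to any $\beta$ in the usual way: make $O(\log(1/\beta))$ runs with accuracy $\delta/2$, and compare the outputs on $O(\delta^{-2}\log(1/\beta))$ uniform slates.

**Estimating the Optimum.** Suppose that only the number $\epsilon_1(\mathcal P)$ is wanted. Add the items of $O(\delta^{-2})$ further uniform slates to $\overline Y$, skip the items outside $\overline Y$, and report the average error of $R^J$ on the added slates. With probability at least $0.9$, the result is within $2\delta$ of $\epsilon_1(\mathcal P)$. This takes $\mathrm{poly}(k/\delta)$ queries and time $k^{\tilde O(1/\delta^2)}$, regardless of $n$.

**Observed Choices.** Suppose that a query returns only one sample from $D_S$. Let $\hat D_S$ be the empirical distribution of $\lceil400k/\delta^2\rceil$ samples, so that $\mathrm E|\hat D_S-D_S|_1\le\delta/20$. By Markov's inequality, $\mathrm E_S|\hat D_S-D_S|_1\le\delta$ with probability at least $0.95$. Run the algorithm on $(\hat D_S)_S$, sampling only the slates that it queries. With probability at least $0.9$, the output has error at most $\epsilon_1(\mathcal P)+3\delta$.

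**Missing Slates.** Suppose that data exist only for a family $\mathcal S$ that contains a fraction $p$ of the slates, and that the error is averaged over $\mathcal S$. Multiply the term of $S$ in $\Phi$ by $\mathbf 1[S\in\mathcal S]$, and set $g_j(S,\cdot)=1/2$ for $S\notin\mathcal S$. The same proofs then give additive error $\delta$, with $p\delta$ in place of $\delta$ in the resource bounds.

## 6 A COMPUTATIONAL LOWER BOUND

We now show that the exponent in Theorem 10 must grow with $1/\delta$. We use the randomized Gap Exponential Time Hypothesis (Dinur, 2016; Manurangsi and Raghavendra, 2017), in its standard bounded-occurrence form (see Manurangsi, 2020).

**Hypothesis 11 (Gap-ETH).** *There are constants $d_0,\gamma,c_0>0$ for which the following holds. Consider 3-CNF formulas with $N$ variables, each occurring in at most $d_0$ clauses. Call such a formula far if every assignment violates at least $\gamma N$ clauses. No randomized algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable formulas from far ones with probability $2/3$.*

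A reduction to RUM fitting must supply winner distributions without knowing a satisfying assignment. We therefore randomize the solutions so that their local marginals are known in advance. The next lemma, proved in Appendix A, does this. Its constants depend only on $d_0$ and $\gamma$, and distances are Hamming distances.

**Lemma 12.** *There is a constant $\theta\in(0,1/2)$ with the following property. Let $1\le r\le N$ and $\ell=\lceil N/r\rceil$. In time $2^{O(\ell)}\mathrm{poly}(N)$, a formula can be turned into a set $V$ of variables and $h$ views $(V_i,A_i)$, where $V_i\subseteq V$, $A_i\subseteq\mathbb F_5^{V_i}$ and $h\ell\le|V|=O(N)$, such that:*

*(a) $5^\ell\le|A_i|\le5^{6\ell}$, and distinct elements of $A_i$ are at distance at least $\ell$;*

*(b) if the formula is satisfiable, there is a random $\sigma\in\mathbb F_5^V$ such that each $\sigma|_{V_i}$ is uniform on $A_i$;*

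*(c) if the formula is far, then for every $\sigma\in\mathbb F_5^V$, at most $(1-\theta)h$ views have $\sigma|_{V_i}$ at distance less than $\theta\ell$ from $A_i$.*

**Theorem 13.** *Under Gap-ETH there is a constant $c>0$ such that, for every sufficiently small fixed $\delta>0$, no algorithm solves Problem 3 for all $k\le n$ in time $O(n^{c/\delta})$ with probability $0.9$. In particular, time $f(\delta)\cdot k^{o(1/\delta)}\cdot\mathrm{poly}(n)$ is impossible for every function $f$.*

*Proof.* Apply Lemma 12 with a constant $r=\Theta(1/\delta)$, to be fixed below. All $o(1)$ terms refer to $N\to\infty$ with $r$ fixed, and are uniform over permutations. We first build a linear objective $W$ that separates satisfiable formulas from far ones, and then encode it in winner distributions.

*The items.* Let $M=5|V|$ and $\kappa=\lfloor M/(2h)\rfloor$. Then $\kappa h/M\le1/2$ and $\kappa h/M=1/2-o(1)$. There are three types of items:

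- $M$ *value items* $(v,a)$, for $v\in V$ and $a\in\mathbb F_5$;
- $\kappa$ *view items* labeled $(i,\alpha)$, for each $i\in[h]$ and $\alpha\in A_i$;
- *fillers*, as few as possible so that they form at least half of the universe and $M$ divides $n$.

Thus $n=2^{\Theta(N/r)}$. Set $k=n/M$. A uniform slate contains no value item with probability $e^{-1}+o(1)$, and exactly one with probability $e^{-1}+o(1)$.

*The linear objective.* Let $w\in S$ be a view item labeled $(i,\alpha)$. If $S$ has no value item, set $\rho(S,w)=(\theta\ell-4|V_i|)/M$. If $S$ has exactly one value item $(v,a)$, and $v\in V_i$, set $\rho(S,w)=-1$ when $a=\alpha(v)$ and $\rho(S,w)=1$ otherwise. In all other cases, and for items of the other types, set $\rho=0$. Then $|\rho|\le1$. Let $W(\pi)=\mathrm E_S\,\rho(S,\pi(S))$.

Fix a permutation $\pi$. A *mistake* of $w$ is a value item $(v,a)$, with $v\in V_i$, that either comes after $w$ and has $a=\alpha(v)$, or comes before $w$ and has $a\ne\alpha(v)$. Let $\mathrm{mis}(w)$ be the number of mistakes. The signs $\pm1$ of the value items that come after $w$ add up to $4|V_i|-\mathrm{mis}(w)$.

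Let $\omega(w)$ be the probability that $w$ wins a uniform $k$-set of non-value items. The winner of a uniform $(k-1)$-set of non-value items has a law within total variation distance $1/k$ of $\omega$. Conditioning on the number of value items in the slate therefore gives
$$W(\pi)=\frac1{eM}\sum_{w\text{ view item}}\omega(w)\big(\theta\ell-\mathrm{mis}(w)\big)+o(1).\tag{7}$$
For $q\le M$, the first $q$ non-value items have total $\omega$-weight $1-e^{-q/M}+o(1)$, and no $q$ non-value items have more.

Suppose that the formula is far. Given $\pi$, let $(v,\sigma(v))$ be the earliest of the five value items of $v$. An item labeled $(i,\alpha)$ has a mistake at every $v\in V_i$ with $\sigma(v)\ne\alpha(v)$. By (a), each view has at most one label with an item that makes fewer than $\theta\ell$ mistakes. By (c), at most $(1-\theta)h$ views have such a label. So at most $(1-\theta)h\kappa$ terms of (7) are positive, and every $\pi$ satisfies
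$$W(\pi)\le W_-+o(1),\qquad\text{where } W_-=\frac{\theta\ell}{eM}\big(1-e^{-(1-\theta)/2}\big).$$

Suppose instead that the formula is satisfiable. Define a RUM $R^+$ by drawing $\sigma$ as in (b) and listing, in order:

1. the value items $(v,\sigma(v))$;
2. the $h\kappa$ view items with labels $(i,\sigma|_{V_i})$;
3. the remaining value items;
4. the fillers, in uniformly random order;
5. the remaining view items.

The items of the second group make no mistakes, and the last group has total $\omega$-weight $o(1)$. So every $\pi$ in the support of $R^+$ satisfies
$$W(\pi)=W_++o(1),\qquad\text{where } W_+=\frac{\theta\ell}{eM}\big(1-e^{-1/2}\big).$$
Since $M=O(N)$, we have $W_+-W_-\ge c_1/r$ for a constant $c_1>0$ that does not depend on $r$.

*Budgets.* For $y\in S$, define the *budget* $b_S(y)$ to be $1$ for a value item, $1/|A_i|$ for an item labeled $(i,\alpha)$, and the reciprocal of the number of fillers in $S$ for a filler. Call $S$ *regular* if it contains a filler and the budgets of each type add up to at most $1$. By (b) and the symmetry among the fillers,
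$$R^+_S(y)\le b_S(y)\qquad\text{for all regular }S\text{ and all }y\in S.\tag{8}$$
The total budget of the view items in a uniform slate has mean $\kappa h/M\le1/2$ and variance at most $5^{-\ell}$. A filler is present with probability at least $1-2^{-k}$. Hence, outside an event of probability $o(1)$, a slate is regular exactly when it has at most one value item.

*The winner distributions.* Independently for each slate $S$, draw a uniform type $\tau_S$, a uniform number $U_S\in[0,1]$ and a uniform item $\zeta_S\in S$. Let $\chi(S,y)$ be the indicator of the event that $S$ is regular, $y$ has type $\tau_S$, and $U_S\le(1+\rho(S,y))/2$. The distribution $D_S$ puts mass $b_S(y)\chi(S,y)$ on each $y$, and adds all the remaining mass to $\zeta_S$.

Fix $\pi$. For regular $S$, the variable $\chi(S,\pi(S))$ has mean $(1+\rho(S,\pi(S)))/6$. For every $S$, we have $\Pr[\pi(S)=\zeta_S]=1/k$. For large $N$ there are more than $n^4$ slates. Apply Hoeffding's inequality with deviation $1/n$, and take a union bound over the $n!$ permutations. With probability $1-o(1)$, all $\pi$ satisfy
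$$\mathrm E_S\,\chi(S,\pi(S))=\frac{2/e+W(\pi)}6+o(1),\qquad \Pr_S[\pi(S)=\zeta_S]=o(1).\tag{9}$$

Recall that $|R_S-D_S|_1=2-2\sum_y\min\{R_S(y),D_S(y)\}$. For every RUM $R$, the sum of the minima is at most $\sum_yR_S(y)\chi(S,y)+R_S(\zeta_S)$. For $R^+$, it is at least $\sum_yR^+_S(y)\chi(S,y)$, by (8). Put $C=2-2/(3e)$. By (9),
$$\epsilon_1(\mathcal P)\le C-W_+/3+o(1)\quad\text{if the formula is satisfiable},$$
$$\epsilon_1(\mathcal P)\ge C-W_-/3-o(1)\quad\text{if the formula is far}.$$

*The reduction.* Let $r=\lfloor c_1/(12\delta)\rfloor$, so that these two bounds differ by at least $4\delta-o(1)$. Run the supposed algorithm on $\mathcal P$. We generate and store each $D_S$ when it is first queried, in time $\mathrm{poly}(n)$. Then we estimate the error of the returned RUM to within $\delta$, using $O(\delta^{-2})$ uniform slates. Comparing the estimate with $C-W_+/3+5\delta/2$ distinguishes satisfiable formulas from far ones with probability greater than $2/3$.

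The total time is $n^{O(1+c/\delta)}=2^{O((\delta+c)N)}$. For small enough $c$ and $\delta$, this contradicts Hypothesis 11. ∎

## 7 CONCLUSIONS

A RUM that is almost optimal on average can be found in polynomial time for every slate size, from a number of slates that is linear in $n$. Two questions remain. The best exponent lies between $\Omega(1/\delta)$, under Gap-ETH, and $\tilde O(1/\delta^2)$, and we have not closed this gap. Also, the exhaustive search in Algorithm 1 is far too large to run in practice. It would be useful to know conditions on the data under which the moves can be chosen greedily.

## References

- M. Almanza, F. Chierichetti, R. Kumar, A. Panconesi, A. Tomkins. RUMs from head-to-head contests. *ICML*, 2022.
- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*, 1999.
- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Approximating a RUM from distributions on $k$-slates. *AISTATS*, 2023. arXiv:2305.13283.
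- F. Chierichetti, M. Giacchini, R. Kumar, A. Panconesi, A. Tomkins. Tight bounds for learning RUMs from small slates. *NeurIPS*, 2024.
- F. Chierichetti, M. Giacchini, R. Kumar, S. Lattanzi, A. Panconesi, E. Tani, A. Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
- I. Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. *ECCC*, 2016.
- M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *JACM*, 1998.
- M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- N. Ho-Nguyen, F. Kılınç-Karzan. Dynamic data-driven estimation of nonparametric choice models. *Operations Research*, 2021. arXiv:1702.05702.
- Y. Ishai, E. Kushilevitz. Randomizing polynomials: a new representation with applications to round-efficient secure computation. *FOCS*, 2000.
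- S. Jagabathula, P. Rusmevichientong. The limit of rationality in choice modeling: formulation, computation, and implications. *Management Science*, 2019.
- M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*, 2013.
- P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems. *SODA*, 2020. arXiv:1910.11850.
- P. Manurangsi, P. Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. *ICALP*, 2017.
- C. Mathieu, W. Schudy. Yet another algorithm for dense max cut: go greedy. *SODA*, 2008.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*, 2009.
- G. Yaroslavtsev. Going for speed: sublinear algorithms for dense $r$-CSPs. arXiv:1407.7887, 2014.

## A A CONSTRAINT SYSTEM WITH KNOWN MARGINALS

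This appendix proves Lemma 12. We may assume that every clause is non-empty and mentions each variable at most once.

*Affine constraints.* We rewrite the formula as a system of conditions $f_e(a)\ne0$ on a vector $a\in\mathbb F_5^N$. For each clause, $f_e$ is the sum of its literals, each written as $a_v$ or $1-a_v$. For each variable we add the three forms $a_v-2$, $a_v-3$ and $a_v-4$. Every $f_e$ is a non-constant affine form in at most three variables, and every variable occurs in at most $d_0+3$ forms.

A satisfying Boolean assignment meets all the conditions. Conversely, if $a$ violates $q$ conditions, then setting its non-Boolean entries to $0$ gives an assignment that violates at most $d_0q$ clauses. So, for a far formula, every $a$ violates at least $\gamma N/d_0$ conditions.

By greedy coloring, we partition the forms into $O(1)$ classes, within each of which the forms use disjoint variables. We split the classes into $O(r)$ *batches* of at most $\ell$ forms each.

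*Shares and masks.* Introduce variables $a^1_v,a^2_v$ for each $v$, and $p_e,z^1_e,z^2_e$ for each form. Let $f^1_e=f_e$, and let $f^2_e$ be the linear part of $f_e$. Each form yields three constraints:
$$(e,j):\quad p_e\ne0\ \text{ and }\ z^j_e=p_e\,f^j_e(a^j)\qquad(j=1,2),$$
$$(e,0):\quad z^1_e+z^2_e\ne0 .$$
Together they imply $f_e(a^1+a^2)\ne0$.

*Views.* There is one view for each batch and each $j\in\{0,1,2\}$, so $h=O(r)$. Its variables $V_i$ are:

- the at most $5\ell$ variables of the constraints $(e,j)$ with $e$ in the batch;
- $\ell$ new *free* variables;
- $10\ell$ new *check* variables.

The set $A_i$ consists of the assignments that satisfy these constraints and whose check variables encode the other variables of the view. For the encoding we use a code of length $10\ell$ and distance $\ell$ with $5^{6\ell}$ words. A ball of radius $\ell$ in $\mathbb F_5^{10\ell}$ has at most $\binom{10\ell}{\ell}5^\ell\le5^{4\ell}$ points, so the greedy algorithm finds such a code in time $2^{O(\ell)}$. This proves (a), and it also gives $h\ell\le|V|=O(N)$.

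*Proof of (b).* Let $a$ be a satisfying assignment. Choose $a^1$ uniformly and set $a^2=a-a^1$. Choose each $p_e$ uniformly among the non-zero elements, and each free variable uniformly, all independently. Set the $z^j_e$ and the check variables as prescribed.

For $j=1,2$, the vector $a^j$ is uniform and independent of the $p_e$. So the views with $j=1,2$ are uniform on their sets $A_i$.

For $j=0$, the sums $z^1_e+z^2_e=p_ef_e(a)$ are independent and uniform among the non-zero elements. Given the $p_e$, the values $z^1_e$ in a batch are independent and uniform, because the forms are non-constant and use disjoint variables. So these views are uniform too.

*Proof of (c).* For a far formula, every $\sigma$ violates at least $\gamma N/d_0$ of the constraints $(e,j)$. Each view has at most $\ell$ constraints, and they use disjoint variables. Hence, if $\sigma|_{V_i}$ is at distance less than $\theta\ell$ from $A_i$, then $\sigma$ violates fewer than $\theta\ell$ constraints of that view. If this held for more than $(1-\theta)h$ views, then $\sigma$ would violate at most $2\theta h\ell$ constraints in total. Since $h\ell=O(N)$, this is less than $\gamma N/d_0$ for a small enough constant $\theta$, which is a contradiction. ∎
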